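# Globally Convergent Actor-Critic Algorithms for Average Cost Markov Decision Processes with Compact Action Sets and Arbitrary Chain Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two simulation-based actor-critic algorithms are given for average cost Markov Decision Processes with finitely many states, compact action sets and continuous data. No recurrence condition is imposed, and neither an optimal policy nor a solution of the optimality equations need exist. Both algorithms use an undiscounted critic and two simulated transitions per state and iteration. The first performs Simultaneous Perturbation Stochastic Approximation (SPSA) over randomized policies and needs no separation of timescales. The second uses deterministic policies and stores a fixed number of scalars and actions per state. With probability one, the critic identifies the optimal average cost of every initial state, and the current policy attains it asymptotically over a horizon that grows to infinity. When the optimal cost is the same for all initial states, the infinite horizon cost of the current policy converges to the global minimum. We show that no simulation-based algorithm has this last property for all models.

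**Keywords**

Actor-critic algorithms, average cost, compact action sets, multichain Markov decision processes, simultaneous perturbation stochastic approximation, global convergence.

## 1 Introduction

When a Markov Decision Process (MDP) is available only through a simulator, the evaluation and improvement steps of policy iteration can be replaced by coupled stochastic recursions, called the critic and the actor. For finite action sets such schemes were analyzed in (Konda & Borkar, 1999). In (Abdulla & Bhatnagar, 2005), an actor based on SPSA (Spall, 1992) was proposed for the average cost problem with compact action sets. Theorem 1 there asserts almost sure convergence of the algorithm ACA-2 to a neighbourhood of a set of stationary points. It assumes continuously differentiable data, an ergodic (or unichain) chain under every policy, an actor slower than the critic, and a small perturbation parameter.

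Much more is now known for finite action sets. Policy optimization has global guarantees in ergodic models (Arda & Eryilmaz, 2026) and unichain models (Ganesh & Aggarwal, 2025). Relative value Q-learning converges in weakly communicating models (Wan *et al.*, 2024), with rates given in (Kar *et al.*, 2026). Reversal of the two timescales was studied for discounted costs in (Bhatnagar *et al.*, 2023).

The closest results concern finite multichain models. In (Lee & Ryu, 2026), clipped mirror ascent with batched policy evaluation is shown to be nearly optimal among policies of full support. In (Yu & Heidt, 2026), asynchronous Q-learning recursions are combined through a decomposition of the known transition graph, and yield optimal policies almost surely.

Multichain results for finite action sets do not transfer to compact ones by discretization. Arbitrarily fine finite submodels can have the wrong optimal cost (see §7). Moreover, optimal policies and solutions of the optimality equations may fail to exist (Bather, 1973), so the critic may have no equilibrium to track.

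This article treats the general compact case. Under the model assumptions of (Abdulla & Bhatnagar, 2005), our Theorem 1 gives exact global optimality in place of approximate stationarity. It also dispenses with differentiability, recurrence, timescale separation and smallness of the perturbation. To our knowledge it is the first convergence theorem for an actor-critic method in multichain models with compact action sets. We keep the form of the earlier critic but change the actor; §7 shows that some change is needed. Our step-sizes must decay faster than theirs, and sampling remains synchronous.

Several ingredients of the proof are known:

- One-sided propagation of the Bellman residual appears in (Tsitsiklis, 2002) and (Liu *et al.*, 2025).
- The regret estimate is that of (Zinkevich, 2003), used state by state as in (Even-Dar *et al.*, 2009).
- Moreau envelopes are used for projected stochastic recursions in (Davis & Drusvyatskiy, 2019).
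- The unnormalized form of a relative value recursion is used in (Abounadi *et al.*, 2001).

The central step is Lemma 7. If the critic stays within $R$ of the optimal linear growth up to time $t$, it bounds the excess residual by $O(sR/t)$, where $s$ is the number of states. Bounds of order $R/\sqrt t$, such as those for relaxed value iteration in (Lee & Ryu, 2025), would not suffice, since in our setting only $R=o(t)$ is available.

The setting and the critic are described in §2, and the action and perturbation sequences in §3. The two actors follow in §4 and §5. Convergence is proved in §6. Two negative results are given in §7, and §8 concludes.

## 2 Framework and General Algorithm

Let $S=\{1,\dots,s\}$ be the state space. The actions feasible in state $i$ form a nonempty compact metric space $U(i)$. Action $a$ leads to state $j$ with probability $p(i,a,j)$, at cost $K(i,a,j)$.

**Assumption (A):** $K(i,a,j)$ and $p(i,a,j)$ are continuous in $a$.

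Vector inequalities are componentwise, and a scalar added to a vector is added to every component. We write $\|\cdot\|$ for the maximum norm and $e_l$ for the unit vectors. For $v\in\mathbb R^s$, put

$$\bar K(i,a)=\sum_j p(i,a,j)K(i,a,j),\qquad Lv(i,a)=\sum_j p(i,a,j)v_j-v_i .$$

A stationary policy $\pi$, deterministic or randomized, has a cost vector $\bar K_\pi$ and a transition matrix $P_\pi$. Let

$$L_\pi=P_\pi-I,\qquad J_\pi^T=\frac1T\sum_{\tau=0}^{T-1}P_\pi^\tau\bar K_\pi,\qquad \lambda_\pi=\lim_{T\to\infty}J^T_\pi .$$

The letter $u$ always denotes a deterministic stationary policy, and $\lambda^*(i)=\inf_u\lambda_u(i)$.

We call $(g,v)\in\mathbb R^s\times\mathbb R^s$ a *lower pair* if

$$Lg(i,a)\ge0,\qquad \bar K(i,a)+Lv(i,a)\ge g_i\qquad\forall i\in S,\ a\in U(i). \tag{1}$$

Under any admissible policy, $g$ evaluated along the state process is then a submartingale. Summing the second inequality shows that the expected $T$-stage cost from $i$ is at least $Tg_i-2\|v\|$. In particular,

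$$J^T_\pi\ge g-2\|v\|/T,\qquad \lambda_\pi\ge g. \tag{2}$$

We use two classical facts (Puterman, 1994, Chapters 8 and 9).

**(F1)** For stationary $\pi$, the Cesàro limit $P_\pi^\infty$ of the powers of $P_\pi$ exists. It satisfies $P^\infty_\pi L_\pi=0$, $\lambda_\pi=P_\pi^\infty\bar K_\pi$ and $L_\pi\lambda_\pi=0$. The Poisson equation $\bar K_\pi+L_\pi v=\lambda_\pi$ has a solution.

**(F2)** If all action sets are finite, there are $u$ and $v$ such that $(\lambda_u,v)$ is a lower pair.

Fact (F2) fails for compact sets. For example, let state 2 be absorbing and cost-free. In state 1, let $a\in[0,1]$ cost $-a$ and lead to state 2 with probability $a^2$. Then $\lambda_u=0$ for every $u$, but $-a+a^2(v_2-v_1)\ge0$ cannot hold for all $a$.

We now describe the critic. At iteration $n\ge1$ the algorithm holds a policy $\pi(n)$ and a vector $h(n)\in\mathbb R^s$, with arbitrary deterministic initial values. For each $i$, the first simulation draws an action $\xi$ from $\pi_i(n)$ and a state $\eta$ from $p(i,\xi,\cdot)$. It returns $Y_i^1(n)=K(i,\xi,\eta)+h_\eta(n)$. With a fixed reference state $i_0$,

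$$h_i(n+1)=h_i(n)+b(n)\big(Y_i^1(n)-h_i(n)-h_{i_0}(n)\big). \tag{3}$$

Every draw uses fresh randomness, and $\mathcal F_n$ denotes the history before iteration $n$. Define

$$t_n=\sum_{k<n}b(k),\qquad H(n)=h(n)+\sum_{k<n}b(k)h_{i_0}(k). \tag{4}$$

The estimate of $\lambda^*$ is $H(n)/t_n$, which requires one extra scalar of storage.

The actor works with $m(n)$ actions per state and, in §4, with step-sizes $c(n)>0$.

**Assumption (B):** The schedules are deterministic, $0<b(n)\le1/2$, $t_n\to\infty$, and the positive integers $m(n)$ are nondecreasing. For some $\alpha>0$ and $\beta,\gamma\ge0$,

$$b(n)=O(n^{\alpha-1}),\quad c(n)=O(n^{\beta-1}),\quad m(n)=O(n^\gamma),\quad 4\alpha+\beta+2\gamma<\tfrac12. \tag{5}$$

## 3 Construction of the Action and Perturbation Sequences

Fix a dense sequence $a_i^1,a_i^2,\dots$ in each $U(i)$, with repetitions allowed. Its first $m(n)$ terms are available at iteration $n$. Their accuracy is measured by

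$$\omega_n(u)=\max_i\min_{l\le m(n)}\Big\{|\bar K(i,u_i)-\bar K(i,a_i^l)|+\sum_j|p(i,u_i,j)-p(i,a_i^l,j)|\Big\}$$

and by $\omega_n=\sup_u\omega_n(u)$.

**Assumption (C):** Either $\omega_nt_n\to0$, or $\omega_n\to0$ and $\lambda^*$ is a constant vector.

Under (A), $m(n)\to\infty$ implies $\omega_n\to0$. The first alternative can therefore be met in every model by letting $t_n$ grow slowly enough. For finite action sets it holds with $m(n)$ constant and $\omega_n=0$.

The vector $\lambda^*$ is constant in unichain models, since every $\lambda_u$ is. It is also constant in communicating models, since by Lemma 1 below the set of states maximizing $\lambda^*$ is closed under all actions.

Suppose, as in (Abdulla & Bhatnagar, 2005), that the $U(i)$ are boxes of dimension at most $N$ and the data are continuously differentiable. Listing successive dyadic grids gives $\omega_n=O(m(n)^{-1/N})$. The choice

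$$b(n)=c(n)=1/(n+1),\qquad m(n)=\lceil n^{1/5}\rceil$$

then meets all our conditions, for every $N$ and every chain structure.

For the perturbations, take a normalized Hadamard matrix of order larger than $m(n)$ and retain $m(n)$ columns other than the first, as in (Bhatnagar *et al.*, 2003). Let $\Delta_i(n)$ be a uniformly random row of the result. Orthogonality of the columns gives

$$E\,\Delta_i(n)=0,\qquad E\,\Delta_i(n)\Delta_i(n)^T=I. \tag{6}$$

## 4 Algorithm for Compact Action Sets using Randomized Policies

Here $\pi_i(n)$ belongs to the simplex $\Sigma_n$ of probability vectors on $a_i^1,\dots,a_i^{m(n)}$. Vectors are padded with zeros when $m(n)$ increases, so that $\Sigma_n\subseteq\Sigma_{n+1}$. Let $\Pi_n$ be the Euclidean projection onto $\Sigma_n$. Fix any $\delta\in(0,1]$. The acronym below stands for Randomized Policy Algorithm for Compact Action sets.

**RPACA**

Let $\bar\Delta_i(n)$ be the mean of the entries of $\Delta_i(n)$. Form the probability vector

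$$\tilde\pi_i(n)=(1-\delta)\pi_i(n)+\frac{\delta}{m(n)}\Big(1+\frac{\Delta_i(n)-\bar\Delta_i(n)}2\Big).$$

The second simulation produces $Y_i^2(n)$ in the same way as $Y_i^1(n)$, but with the action drawn from $\tilde\pi_i(n)$. Along with (3), perform

$$\tilde\nabla_i(n)=\frac{2m(n)}{\delta}\big(Y_i^2(n)-Y_i^1(n)\big)\Delta_i(n),\qquad \pi_i(n+1)=\Pi_n\big(\pi_i(n)-c(n)\tilde\nabla_i(n)\big). \tag{7}$$

With $w_n=b(n)/c(n)$, the step-sizes of RPACA are required to satisfy

$$V_n:=w_1+\sum_{k<n}|w_{k+1}-w_k|=o(t_n). \tag{8}$$

For $b(n)=n^{\alpha-1}/2$ and $c(n)=n^{\beta-1}$, condition (8) holds whenever $\alpha,\beta>0$. The actor may thus be slower than the critic, equally fast, or faster.

## 5 Algorithm for Compact Action Sets using Deterministic Policies

Here $\pi_i(n)$ is a single action. There is no $c(n)$, and we take $\beta=0$ in (5). Divide the iterations into stages $n_\nu\le n<n_{\nu+1}$, where

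$$n_1=1,\qquad n_{\nu+1}=n_\nu+(m(n_\nu)+1)\lceil\sqrt{n_\nu}\,\rceil .$$

**DPACA**

During stage $\nu$ the policy is fixed and the critic follows (3). The candidates in state $i$ are the current action and $a_i^1,\dots,a_i^{m(n_\nu)}$. The second simulation treats them in turn, at one transition per iteration. The score of a candidate $a$ is the mean of $\lceil\sqrt{n_\nu}\,\rceil$ samples of

$$K(i,a,\eta)+h_\eta(n_\nu)-h_i(n_\nu),\qquad \eta\sim p(i,a,\cdot).$$

At the end of the stage, a candidate of least score replaces the current action if it improves on that action's score by more than $4n_\nu^{-\alpha}$.

Only running means and a running minimum are kept. As with ACA-2, a fixed number of actions and scalars is stored per state. For this algorithm we set

$$V_n=1+\sum_{k<n}b(k)k^{-\alpha},$$

which is automatically $o(t_n)$.

## 6 Convergence Analysis

Assumptions (A) and (B) are in force throughout. We first supply a substitute for (F2). Its first part is due to (Chitashvili, 1975) and (Feinberg, 1978). Its second part is a duality statement of the kind found in (Hordijk & Kallenberg, 1979) and (Renault & Venel, 2017). We include a proof for completeness.

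**Lemma 1** *For each $\epsilon>0$ there is a policy $u$ with $\lambda_u\le\lambda^*+\epsilon$, and a vector $v$ such that $(\lambda^*-\epsilon,v)$ is a lower pair.*

*Proof:* For a submodel $F$ with finite action sets, let $(\lambda^F,v^F)$ be the pair given by (F2). By (2), $\lambda^*\le\lambda^F\le\lambda_u$ for every $u$ with actions in $F$. Let $F$ contain the actions of an $\epsilon$-optimal policy for each initial state. Then $\lambda^F\le\lambda^*+\epsilon$, which proves the first claim. Including a given action $a$ in $F$ as well gives $L\lambda^*(i,a)\ge L\lambda^F(i,a)-\epsilon\ge-\epsilon$. Since $\epsilon$ is arbitrary, $L\lambda^*\ge0$.

Let $\mathcal C\subset\mathbb R\times\mathbb R^s$ be the convex hull of the points

$$\big(\bar K(i,a)-\lambda^*(i),\ p(i,a,\cdot)-e_i\big),\qquad i\in S,\ a\in U(i).$$

This set is compact. An invariant distribution of any $P_u$ yields a point of the form $(y,0)$ in $\mathcal C$. Every point of this form is a convex combination of points from some finite submodel $F$. Averaging $\bar K+Lv^F\ge\lambda^*$ with the same weights gives $y\ge0$.

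Hence $\mathcal C$ can be strictly separated from the half-line $\{(y,0):y\le-\epsilon\}$. That is, for some $(\kappa,v)$,

$$\min_{(y,z)\in\mathcal C}(\kappa y+v^Tz)>\sup_{y\le-\epsilon}\kappa y .$$

Finiteness of the right side forces $\kappa\ge0$, and a point $(y,0)\in\mathcal C$ excludes $\kappa=0$. Scaling to $\kappa=1$ completes the proof. □

By Lemma 1 and the argument preceding (2), $\lambda^*$ is also the optimal average cost over all admissible policies.

From (3) and (4), $H_i(n+1)=(1-b(n))H_i(n)+b(n)(K(i,\xi,\eta)+H_\eta(n))$. Therefore

$$\|H(n)\|\le\|h(1)\|+t_n\max|K|=O(n^\alpha). \tag{9}$$

Write $L_n=L_{\pi(n)}$ and

$$Q_n(i,a)=\bar K(i,a)+LH(n)(i,a),\qquad r_n=\bar K_{\pi(n)}+L_nH(n).$$

Replacing $H(n)$ by $h(n)$ changes neither quantity. We have

$$H(n+1)=H(n)+b(n)(r_n+\zeta_n),\qquad E[\zeta_n\mid\mathcal F_n]=0, \tag{10}$$

and $Q_n$, $r_n$ and $\zeta_n$ are bounded by a deterministic multiple of $n^\alpha$. Define the stochastic matrices

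$$\Phi_{n,k}=(I+b(n-1)L_{n-1})\cdots(I+b(k)L_k),\qquad \Phi_{n,n}=I.$$

Below, $C$ denotes a finite constant that may depend on the sample path but not on any iteration index. All bounds on martingale increments hold with deterministic constants.

**Lemma 2** *Let $M_n\in\mathbb R^s$ be martingale differences bounded by a deterministic multiple of $n^{2\alpha+\beta+2\gamma-1}$. Then $\sum_{k\ge n}M_k=O(n^{-2\alpha})$ with probability 1.*

*Proof:* By (5), the terms of $\sum_k k^{2\alpha}M_k$ have summable variances, so this series converges almost surely. Summation by parts against the decreasing weights $k^{-2\alpha}$ gives the claim. □

In particular, $W_n=\sum_{k\ge n}b(k)\zeta_k$ is $O(n^{-2\alpha})$, and

$$H(n+1)+W_{n+1}=H(n)+W_n+b(n)r_n,\qquad \sum_nb(n)\|W_n\|<\infty. \tag{11}$$

The next two lemmas contain all that we need from the actor. We prove them now for RPACA, and for DPACA at the end of the section.

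For RPACA, fix a state $i$ and suppress it where convenient. Put $q_n=(Q_n(i,a_i^l))_{l\le m(n)}$, and let $\bar q_n$ be the mean of its entries. Given $\mathcal F_n$ and $\Delta(n)$, the expectation of $Y^2(n)-Y^1(n)$ is an $\mathcal F_n$-measurable term plus $\frac{\delta}{2m(n)}\langle q_n-\bar q_n,\Delta(n)\rangle$. By (6) and (9),

$$\tilde\nabla(n)=q_n-\bar q_n+\chi_n,\qquad E[\chi_n\mid\mathcal F_n]=0, \tag{12}$$

$$\|q_n\|_2=O(n^{\alpha+\gamma/2}),\qquad \|\tilde\nabla(n)\|_2+\|\chi_n\|_2=O(n^{\alpha+3\gamma/2}). \tag{13}$$

The term $\bar q_n$ disappears in inner products with differences of elements of $\Sigma_n$.

**Lemma 3** *With probability 1, for all $k<n$,*

$$r_n\le\Phi_{n,k+1}r_k+\frac{C}{1+t_k}.$$

*Proof:* Let $\theta_n=n^{-4\alpha-\gamma}$ and

$$\rho_n(i)=\min_{y\in\Sigma_n}\Big\{\langle q_n,y\rangle+\frac{\|y-\pi_i(n)\|_2^2}{2\theta_n}\Big\}.$$

The minimizer is $y_i(n)=\Pi_n(\pi_i(n)-\theta_nq_n)$. The difference $z_n=y_i(n)-\pi_i(n)$ satisfies $\langle q_n,z_n\rangle\le0$ and $\|z_n\|_2\le\theta_n\|q_n\|_2$. Also,

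$$0\le r_n(i)-\rho_n(i)\le\tfrac12\theta_n\|q_n\|_2^2=O(n^{-2\alpha}),\qquad \|z_n\|_1=O(n^{-3\alpha}). \tag{14}$$

Use $y_i(n)$ as a trial point in the definition of $\rho_{n+1}(i)$. By (10),

$$\langle q_{n+1},y_i(n)\rangle=\langle q_n,y_i(n)\rangle+b(n)\big[L_{y(n)}(r_n+\zeta_n)\big]_i .$$

Since $\Pi_n$ is nonexpansive, (12) and $\langle q_n,z_n\rangle\le0$ give

$$\|y_i(n)-\pi_i(n+1)\|_2^2\le\|z_n\|_2^2+2c(n)\langle\chi_n,z_n\rangle+c(n)^2\|\tilde\nabla(n)\|_2^2 .$$

By (5), (13) and (14), the three resulting error terms satisfy

$$\begin{aligned}
(\theta_{n+1}^{-1}-\theta_n^{-1})\|z_n\|_2^2&=O(n^{-1-2\alpha}),\\
\theta_{n+1}^{-1}c(n)^2\|\tilde\nabla(n)\|_2^2&=O(n^{6\alpha+2\beta+4\gamma-2})=O(n^{-1-2\alpha}),\\
b(n)\|L_{y(n)}r_n-L_n\rho_n\|&=O(n^{-1-\alpha}).
\end{aligned}$$

Consequently,

$$\rho_{n+1}\le(I+b(n)L_n)\rho_n+M_n+Cn^{-1-\alpha}, \tag{15}$$

where

$$M_n(i)=b(n)[L_{y(n)}\zeta_n]_i+\frac{c(n)}{\theta_{n+1}}\langle\chi_n,z_n\rangle .$$

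These are martingale differences. By (13) and $\|z_n\|_2\le\theta_n\|q_n\|_2$, they meet the hypothesis of Lemma 2.

Put $\hat\rho_n=\rho_n+\sum_{k\ge n}M_k$. Then $\|\hat\rho_n-r_n\|=O(n^{-2\alpha})$, and (15) becomes

$$\hat\rho_{n+1}\le(I+b(n)L_n)\hat\rho_n+Cn^{-1-\alpha}.$$

Iterating gives $r_n\le\Phi_{n,k}r_k+Ck^{-\alpha}$. Finally, $\|(\Phi_{n,k}-\Phi_{n,k+1})r_k\|\le2b(k)\|r_k\|=O(k^{-\alpha})$, and $1+t_k=O(k^\alpha)$. □

**Lemma 4** *With probability 1, for all $i\in S$, $k\le n$ and $l\le m(k)$,*

$$\sum_{j=k}^{n-1}b(j)\big(r_j(i)-Q_j(i,a_i^l)\big)\le CV_n .$$

*Proof:* Let $\phi_j=\|\pi_i(j)-e_l\|_2^2\in[0,2]$. For $j\ge k$, nonexpansiveness of the projection and (12) give

$$b(j)\langle q_j,\pi_i(j)-e_l\rangle\le\frac{w_j}2(\phi_j-\phi_{j+1})+\frac{b(j)c(j)}2\|\tilde\nabla(j)\|_2^2-b(j)\langle\chi_j,\pi_i(j)-e_l\rangle .$$

By summation by parts, the first terms on the right add up to at most $V_n$. The second terms are $O(j^{3\alpha+\beta+3\gamma-2})$, hence summable.

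For the third terms, note that $b(j)^2\|\chi_j\|_2^2=O(j^{4\alpha+3\gamma-2})$ is summable. By Doob's inequality, the partial sums of $\sum_j b(j)\langle\chi_j,\pi_i(j)\rangle$ and of the $\ell^2$-valued series $\sum_j b(j)\chi_j$ are almost surely bounded. This bounds the sum of the third terms uniformly in $k$, $n$ and $l$. □

From here on we fix a sample path on which (11) and Lemmas 3 and 4 hold. The remaining lemmas are deterministic.

**Lemma 5** *For each policy $u$ there is $C_u<\infty$ such that, for all $k\le n$,*

$$H(n)\le t_n\lambda_u+C_u\big(V_n+t_k+\omega_k(u)(1+t_n)^2\big).$$

*Proof:* Let $\bar K_u+L_uv=\lambda_u$, and put $Z_j=H(j)+W_j-t_j\lambda_u-v$. By (11) and (F1),

$$Z_{j+1}=(I+b(j)L_u)Z_j+b(j)f_j,\qquad f_j(i)=r_j(i)-Q_j(i,u_i)-[L_uW_j]_i .$$

Replacing $u_i$ by its best approximation among the first $m(k)$ actions changes $Q_j(i,u_i)$ by at most $\omega_k(u)(1+\|H(j)\|)$. By Lemma 4, (9) and (11), the sum of $b(j)f_j(i)$ over any subinterval of $[k,n)$ is therefore at most

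$$\Lambda=C\big(V_n+\omega_k(u)(1+t_n)^2\big).$$

For $k\le j\le n$, define

$$\psi_j(i)=\max_{j\le j'\le n}\sum_{l=j}^{j'-1}b(l)f_l(i).$$

Then $0\le\psi_j\le\Lambda$, $\psi_n=0$ and $b(j)f_j\le\psi_j-\psi_{j+1}$. Hence

$$Z_{j+1}+\psi_{j+1}\le(I+b(j)L_u)(Z_j+\psi_j)-b(j)L_u\psi_j .$$

Iterating yields

$$Z_n\le\|Z_k\|+\Lambda+\sum_{j=k}^{n-1}b(j)\Big\|\prod_{j<l<n}(I+b(l)L_u)\,L_u\psi_j\Big\|. \tag{16}$$

The stochastic matrix $B=(I+P_u)/2$ has a semisimple eigenvalue 1, and its other eigenvalues lie in the open unit disc. The range of $L_u$ is $B$-invariant and thus carries a norm in which $B$ has operator norm at most $1-\kappa$, for some $\kappa\in(0,1)$. In that norm,

$$I+b(l)L_u=(1-2b(l))I+2b(l)B$$

has operator norm at most $1-2\kappa b(l)$. Since $\sum_jb(j)\prod_{j<l<n}(1-2\kappa b(l))\le1/(2\kappa)$, the sum in (16) is at most $C_u\Lambda$. To finish, use $\|Z_k\|\le C_u(1+t_k)$ and $V_n\ge V_1>0$. □

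The next estimate compares two independent copies of the chain with transition matrices $I+b(k)L_k$. It is a discrete local time argument. It is related in spirit to the crossing bounds for martingales with boundedly many values described in (Sonin, 2008).

**Lemma 6** *Suppose that $Z_{k+1}=Z_k+b(k)x_k$ and $x_k=L_kZ_k+f_k$. Fix $n$ and $i$, and let $\mu_k=e_i^T\Phi_{n,k}$. Then, with $|f_k|$ taken componentwise,*

$$\sum_{k<n}b(k)\sum_j\mu_{k+1}(j)^2|x_k(j)|\le2\|Z_1\|+3\sum_{k<n}b(k)\mu_{k+1}|f_k| .$$

*Proof:* Let

$$D_k=\sum_{j,j'}\mu_k(j)\mu_k(j')|Z_k(j)-Z_k(j')|.$$

Given $j$ and $j'$, let $X$ and $X'$ be independent, with laws equal to rows $j$ and $j'$ of $I+b(k)L_k$. Since $\mu_k=\mu_{k+1}(I+b(k)L_k)$,

$$D_k=\sum_{j,j'}\mu_{k+1}(j)\mu_{k+1}(j')\,E|Z_k(X)-Z_k(X')| .$$

We have $EZ_k(X)=Z_{k+1}(j)-b(k)f_k(j)$. For $j\ne j'$, Jensen's inequality therefore bounds the expectation below by

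$$|Z_{k+1}(j)-Z_{k+1}(j')|-b(k)|f_k(j)|-b(k)|f_k(j')| .$$

For $j=j'$, regard each copy as staying at $j$ with probability $1-b(k)$ and otherwise making a $P_{\pi(k)}$-transition. Exactly one copy makes such a transition with probability $2b(k)(1-b(k))\ge b(k)$. The expectation is thus at least $b(k)|[L_kZ_k]_j|$.

The diagonal terms of $D_{k+1}$ vanish, so

$$D_k\ge D_{k+1}-2b(k)\mu_{k+1}|f_k|+b(k)\sum_j\mu_{k+1}(j)^2|[L_kZ_k]_j| .$$

Sum over $k$, and use $D_n\ge0$, $D_1\le2\|Z_1\|$ and $|x_k|\le|L_kZ_k|+|f_k|$. □

**Lemma 7** *Let $(g,v)$ be a lower pair and $E_n=\max_{k\le n}\|H(k)-t_kg\|$. There is $C_0<\infty$, depending on the pair, such that for all $n$,*

$$H(n)\ge t_ng-C_0,\qquad r_n\le g+48s\,\frac{E_n+C_0}{1+t_n}.$$

*Proof:* Put $Z_k=H(k)+W_k-t_kg-v$ and $x_k=r_k-g$. By (11), the hypotheses of Lemma 6 hold with $f_k=f_k^\circ-L_kW_k$. Here, by (1),

$$f_k^\circ=\big(\bar K_{\pi(k)}+L_kv-g\big)+t_kL_kg\ \ge\ t_kL_kg\ \ge\ 0. \tag{17}$$

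Fix $n$ and $i$, and let $\mu_k$ be as in Lemma 6. Summing the identity $\mu_{k+1}Z_{k+1}=\mu_kZ_k+b(k)\mu_{k+1}f_k$ and using (11) gives

$$\Big|H_i(n)-t_ng_i-\sum_{k<n}b(k)\mu_{k+1}f_k^\circ\Big|\le C,$$

uniformly in $n$ and $i$. This proves the first claim.

Take $C_0$ large and put $R_n=E_n+C_0$. Then $R_n$ dominates $2\|Z_1\|$, the constant of Lemma 3, and both $\sum_{k<n} b(k)\mu_{k+1}f^\circ_k$ and $\sum_{k<n} b(k)\mu_{k+1}|f_k|$. Lemma 6 yields

$$\sum_{k<n}b(k)\sum_j\mu_{k+1}(j)^2|x_k(j)|\le4R_n. \tag{18}$$

By (17), for $k<n$,

$$\mu_{k+1}g-g_i=\sum_{l=k+1}^{n-1}b(l)\mu_{l+1}L_lg\le R_n/t_{k+1}.$$

Since $t_{k+1}\le1+t_k$, Lemma 3 now gives $x_n(i)\le\mu_{k+1}x_k+2R_n/t_{k+1}$.

Let $\bar x_k=\max\{0,\max_jx_k(j)\}$. The scalar inequality $\mu\le\frac1{4s}+s\mu^2$ implies

$$x_n(i)\le\frac{\bar x_k}4+s\sum_j\mu_{k+1}(j)^2|x_k(j)|+\frac{2R_n}{t_{k+1}}. \tag{19}$$

Suppose $t_n\ge1$. Average (19), with weights $b(k)$, over the set $\mathcal N=\{k<n:t_{k+1}>t_n/2\}$. The total weight is at least $t_n/2$. Using (18) and then maximizing over $i$,

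$$\bar x_n\le\tfrac14\max_{k\in\mathcal N}\bar x_k+12sR_n/t_n .$$

For $k\in\mathcal N$ we have $1+t_k\ge t_{k+1}+\frac12>(1+t_n)/2$. Hence

$$(1+t_n)\bar x_n\le\tfrac12\max_{k<n}(1+t_k)\bar x_k+24sR_n .$$

Enlarge $C_0$ so that $(1+t_n)\bar x_n\le48sR_n$ for the finitely many $n$ with $t_n<1$. Since $R_n$ is nondecreasing, induction extends this bound to all $n$. □

We can now prove the main result.

**Theorem 1** *Under Assumptions (A), (B) and (C), each of RPACA (with (8)) and DPACA satisfies the following with probability 1.*

*(i) $H(n)/t_n\to\lambda^*$.*

*(ii) $J^{T_n}_{\pi(n)}\to\lambda^*$, where $T_n=\lfloor t_n\rfloor$.*

*(iii) $\max_i\lambda_{\pi(n)}(i)\to\max_i\lambda^*(i)$. If $\lambda^*$ is constant, then $\lambda_{\pi(n)}\to\lambda^*$.*

*Proof:* Lemmas 1 and 7 give $\liminf_n H(n)/t_n\ge\lambda^*$. For the reverse inequality, fix $\epsilon>0$ and $u$ with $\lambda_u\le\lambda^*+\epsilon$.

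Suppose first that $\omega_nt_n\to0$. For $\sigma\in(0,1)$, let $k$ be the first index with $t_k\ge\sigma t_n$. Then $k\le n$, $k\to\infty$ with $n$, $t_k\le\sigma t_n+\frac12$, and

$$\omega_k(1+t_n)^2\le\omega_kt_k\frac{(1+t_n)^2}{\sigma t_n}=o(t_n).$$

Lemma 5 gives $\limsup_nH(n)/t_n\le\lambda^*+\epsilon+C_u\sigma$. Let $\sigma\to0$ and then $\epsilon\to0$.

Suppose instead that $\lambda^*$ is constant and $\omega_n\to0$. Let $\bar K_u+L_uv=\lambda_u$. For some fixed large $k$, there is a policy $u'$ using only the first $m(k)$ actions such that $\bar K_{u'}+L_{u'}v\le\lambda^*+2\epsilon$. Multiplication by $P_{u'}^\infty$ gives $\lambda_{u'}\le\lambda^*+2\epsilon$. Since $\omega_k(u')=0$, Lemma 5 gives $\limsup_nH(n)/t_n\le\lambda^*+2\epsilon$. This proves (i).

Now apply Lemma 7 with $g=\lambda^*-\epsilon$. By (i), $\limsup_nE_n/t_n\le\epsilon$, so $\limsup_nr_n\le\lambda^*+48s\epsilon$. As $\epsilon$ is arbitrary,

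$$d_n:=\max\Big\{\|H(n)/t_n-\lambda^*\|,\ \max_i\big(r_n(i)-\lambda^*(i)\big)\Big\}\to0 .$$

Let $t_n\ge1$, $P=P_{\pi(n)}$ and $T=T_n$, so that $t_n/2\le T\le t_n$. Since $L\lambda^*\ge0$, the vectors $P^\tau\lambda^*$ are nondecreasing in $\tau$. Therefore

$$\begin{aligned}
TJ^T_{\pi(n)}&=\sum_{\tau<T}P^\tau r_n+H(n)-P^TH(n)\\
&\le TP^T\lambda^*+t_n(\lambda^*-P^T\lambda^*)+(T+2t_n)d_n\\
&\le T\lambda^*+5Td_n,
\end{aligned}\tag{20}$$

where $P^T$ is the $T$-th power of $P$. The matching lower bound follows from (2) and Lemma 1. This proves (ii).

Finally,

$$\lambda^*\le\lambda_{\pi(n)}=P^\infty_{\pi(n)}r_n\le\max_i\lambda^*(i)+d_n, \tag{21}$$

which proves (iii). □

When the optimality equations are solvable, the same argument gives a rate.

**Theorem 2** *Assume (A) and (B). Suppose that $\lambda_u=\lambda^*$ for some $u$, and that $(\lambda^*,v)$ is a lower pair for some $v$. For either algorithm, with probability 1, the errors in (i), (ii) and (iii) are $O(\epsilon_n)$, where*

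$$\epsilon_n=\frac1{t_n}\Big(V_n+\min_{k\le n}\big\{t_k+\omega_k(1+t_n)^2\big\}\Big).$$

*Proof:* Let $k$ attain the minimum. For $k\le j\le n$, Lemma 5 and the first part of Lemma 7 give $\|H(j)-t_j\lambda^*\|\le Ct_n\epsilon_n$. For $j<k$ the same bound follows from (9). The second part of Lemma 7 then gives $d_n=O(\epsilon_n)$. Now use (2), (20) and (21). □

These hypotheses hold for finite action sets by (F2). There RPACA with $c(n)=b(n)$ has error $O(1/t_n)$.

They also hold for unichain models satisfying (A), since the optimality equation is then solvable (Puterman, 1994, Section 8.4). In the setting of (Abdulla & Bhatnagar, 2005), take $b(n)=c(n)=n^{\alpha-1}/2$ and $m(n)=\lceil n^{3N\alpha}\rceil$, with $\alpha<1/(10+12N)$. Choosing $k=\lceil\sqrt n\,\rceil$ gives $\lambda_{\pi(n)}-\lambda^*=O(n^{-\alpha/2})$.

**DPACA**

It remains to prove Lemmas 3 and 4 for this algorithm. Stage $\nu$ has length $O(n_\nu^{\gamma+1/2})$. Hence $n_{\nu+2}=O(n_\nu)$, and by (5),

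$$\sum_{j=n_\nu}^{n_{\nu+2}}b(j)j^\alpha=O(n_\nu^{2\alpha+\gamma-1/2})=o(n_\nu^{-\alpha}). \tag{22}$$

By (10), $Q_n-Q_{n_\nu}$ is therefore uniformly $o(n_\nu^{-\alpha})$ for $n_\nu\le n\le n_{\nu+2}$.

Given $\mathcal F_{n_\nu}$, the samples forming a score are independent, have mean $Q_{n_\nu}(i,a)$, and are $O(n_\nu^\alpha)$. By Hoeffding's inequality, the score misses its mean by more than $n_\nu^{-\alpha}$ with probability at most $2\exp(-\kappa n_\nu^{1/2-4\alpha})$, for a deterministic $\kappa>0$. These probabilities are summable over candidates, states and stages. Thus, with probability 1 and for all large $\nu$, every score of stage $\nu$ is within $2n_\nu^{-\alpha}$ of $Q_n(i,a)$ for all $n_\nu\le n\le n_{\nu+2}$.

By the switching rule, every sufficiently late switch therefore lowers $Q_{n_{\nu+1}}(i,\cdot)$. For large $n$ we obtain

$$r_{n+1}\le\bar K_{\pi(n)}+L_nH(n+1)=(I+b(n)L_n)r_n+b(n)L_n\zeta_n .$$

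This is (15) with $\rho_n=r_n$ and $M_n=b(n)L_n\zeta_n$, the finitely many early iterations being absorbed in $C$. Lemma 3 follows as before.

Moreover, for large $\nu$ and every $j$ in stage $\nu+1$,

$$r_j(i)\le\min_{l\le m(n_\nu)}Q_j(i,a_i^l)+8n_\nu^{-\alpha}.$$

In the sum of Lemma 4, the stage containing $k$ and the following stage contribute $O(1)$, by (22). Each later term is at most $Cb(j)j^{-\alpha}$. The total is at most $CV_n$, as required. □

Deterministic policies give one further conclusion.

**Corollary 1** *In Theorem 1, suppose that $u\mapsto\lambda_u$ is continuous on $\prod_iU(i)$. Then, with probability 1, DPACA satisfies $\lambda_{\pi(n)}\to\lambda^*$, and every limit point of $\{\pi(n)\}$ is optimal from every state.*

*Proof:* Let $\pi(n)\to u$ along a subsequence, and let $\bar K_u+L_uv=\lambda_u$. Along that subsequence, $\bar K_{\pi(n)}+L_nv-\lambda_{\pi(n)}\to0$. Multiplying by $T_n^{-1}\sum_{\tau<T_n}P_{\pi(n)}^\tau$ gives $J^{T_n}_{\pi(n)}-\lambda_{\pi(n)}\to0$. By Theorem 1(ii), $\lambda_u=\lambda^*$. Compactness completes the proof. □

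The continuity hypothesis holds in unichain models, where the invariant distribution is unique and hence continuous in $u$. It also holds in every model with finite action sets. In that case $\pi(n)$ is exactly optimal for all large $n$, with no knowledge of the transition graph.

## 7 Two Negative Results

The horizon $T_n$ in Theorem 1(ii) cannot in general be replaced by infinity, whatever the algorithm.

For $z\in[0,1]$, consider a model with two states. State 2 is absorbing and has cost 1. In state 1 the cost is 0, $U(1)=[0,1]$ and $p(1,a,2)=(a-z)^2$. Always using action $z$ gives $\lambda^*(1)=0$. Every other stationary policy has $\lambda_\pi(1)=1$. In particular, every finite submodel that omits $z$ has optimal cost 1.

**Proposition 1** *Consider any algorithm that is not given $z$ and outputs stationary policies $\pi(1),\pi(2),\dots$, each after finitely many simulated transitions. For all but countably many $z$, with probability 1, $\lambda_{\pi(n)}(1)=1$ for every $n$.*

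*Proof:* The $n$-th output is a function $F_{n,\sigma}(\vartheta)$ of the finite string $\sigma$ of observed states and of the internal randomness $\vartheta$. Neither $F_{n,\sigma}$ nor the law of $\vartheta$ depends on $z$. For fixed $(n,\sigma)$, the events that $F_{n,\sigma}(\vartheta)$ is the point mass at $z$ are disjoint for distinct $z$. Only countably many of them can have positive probability. There are countably many pairs $(n,\sigma)$, and a union bound proves the claim. □

The second result explains why (7) uses simulated transitions, whereas ACA-2 uses the difference of two stored critics. When the perturbation changes at every iteration, the stored critics can average it away.

Take one state, $U=[-1,1]^2$, cost $K(a)=a_2$ and $\pi(0)=0$. Run ACA-2 with one critic step per actor step and any $\delta\le1/2$. Let the second perturbation coordinate be the Hadamard column $(-1)^n$, and let

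$$b(n)=\frac1{n+1},\qquad c(n)=\frac1{10(n+2)\ln(n+2)},\qquad n\ge0.$$

These step-sizes satisfy conditions (6) and (7) of (Abdulla & Bhatnagar, 2005). While the iterates remain in $[-\frac12,\frac12]^2$, no projection is active, and the two critics differ by $\frac{2\delta}n\sum_{k<n}(-1)^k$. Each coordinate of their gradient estimate (10) is then zero at $n=0$ and at most $2/n$ in absolute value afterwards.

Since $\sum_{n\ge1}2c(n)/n\le0.15$, induction shows that the iterates never leave $[-0.15,0.15]^2$. All stationary points lie on the boundary of $U$. Theorem 1 of that paper therefore does not hold as stated for every schedule it admits.

## 8 Conclusions

We have shown that an undiscounted critic, coupled with either of two simulation-based actors, identifies the optimal average cost of any finite-state MDP with compact action sets and continuous data. The current policy is asymptotically optimal from every state over the horizon $\lfloor t_n\rfloor$. It is asymptotically optimal over the infinite horizon whenever the optimal cost is constant, and Proposition 1 shows that some such restriction is unavoidable.

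Three limitations remain. Condition (5) excludes slowly decaying step-sizes such as $b(n)=n^{-2/3}$; we impose it because the critic, and hence the simulation noise, can grow like $t_n$. The rates of Theorem 2 are not claimed to be optimal, and faster ones are known for finite weakly communicating models. Finally, the proof of Lemma 3 uses a common step-size for all states, so asynchronous versions need a separate analysis.

## References

Abdulla, M.S., & Bhatnagar, S. 2005. *Reinforcement Learning Based Algorithms for Average Cost Markov Decision Processes*. Technical Report IISc-CSA-TR-2005-6, Indian Institute of Science.

Abounadi, J., Bertsekas, D., & Borkar, V.S. 2001. Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, **40**.

Arda, E., & Eryilmaz, A. 2026. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117.

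Bather, J. 1973. Optimal decision procedures for finite Markov chains. Part I: Examples. *Advances in Applied Probability*, **5**.

Bhatnagar, S., Fu, M.C., Marcus, S.I., & Wang, I-J. 2003. Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences. *ACM Transactions on Modeling and Computer Simulation*, **13**.

Bhatnagar, S., Borkar, V.S., & Guin, S. 2023. Actor-critic or critic-actor? A tale of two time scales. *IEEE Control Systems Letters*, **7**.

Chitashvili, R.Ya. 1975. A controlled finite Markov chain with an arbitrary set of decisions. *Theory of Probability and its Applications*, **20**.

Davis, D., & Drusvyatskiy, D. 2019. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, **29**.

Even-Dar, E., Kakade, S.M., & Mansour, Y. 2009. Online Markov decision processes. *Mathematics of Operations Research*, **34**.

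Feinberg, E.A. 1978. The existence of a stationary ε-optimal policy for a finite Markov chain. *Theory of Probability and its Applications*, **23**.

Ganesh, S., & Aggarwal, V. 2025. Regret analysis of average-reward unichain MDPs via an actor-critic approach. arXiv:2505.19986.

Hordijk, A., & Kallenberg, L.C.M. 1979. Linear programming and Markov decision chains. *Management Science*, **25**.

Kar, A., Chandak, S., Singh, R., & Bhatnagar, S. 2026. $O(1/n)$ convergence rate for RVI Q-learning. arXiv:2611.07676.

Konda, V.R., & Borkar, V.S. 1999. Actor-critic type learning algorithms for Markov decision processes. *SIAM Journal on Control and Optimization*, **38**.

Lee, J., & Ryu, E.K. 2025. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913.

Lee, J., & Ryu, E.K. 2026. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003.

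Liu, J., Li, W., & Wei, K. 2025. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822.

Puterman, M.L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: John Wiley.

Renault, J., & Venel, X. 2017. Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. *Mathematics of Operations Research*, **42**.

Sonin, I.M. 2008. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections*, **4**.

Spall, J.C. 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, **37**.

Tsitsiklis, J.N. 2002. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, **3**.

Wan, Y., Yu, H., & Sutton, R.S. 2024. On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262.

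Yu, H., & Heidt, I. 2026. Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach. arXiv:2610.10326.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *In: Proceedings of the 20th International Conference on Machine Learning*.
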